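# Parallel Hierarchical k-Median Clustering by Random Leaders

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical $k$-median asks for one nested family of clusterings that is good for every $k$. Cohen-Addad, Lattanzi, Norouzi-Fard, Sohler and Svensson (NeurIPS 2021) solved its Euclidean version in the massively parallel model. They obtain expected approximation $O(\min\{d,\log n\}\log\Delta)$ for each $k$, with near-linear work, on machines of memory $s\in\Omega(\log^2(n+\Delta+d))$. Here $\Delta$ is the aspect ratio of the $n$ input points in $\mathbb R^d$. Their proof and its later refinements solve $k$-median exactly on a tree. We prove the full theorem, including the guarantee for all $k$ at once, without this step. We order the points at random, let each point vote for the first point in each of its grid cells, and sort by votes. The cost is bounded by the votes that go to non-centers, and one elementary probability calculation bounds those votes. The only results we import are parallel sorting and prefix sums.

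## 1 Introduction

The right number of clusters for a data set is seldom known in advance, so it is useful to compute compatible clusterings for all values of $k$. In the hierarchical Euclidean $k$-median problem [18], we must order a set $P\subseteq\mathbb R^d$ as $c_1,\dots,c_n$ and give nested partitions $\mathcal P_1,\dots,\mathcal P_n$. The $k$ parts of $\mathcal P_k$ are served by $c_1,\dots,c_k$, and their cost is compared with the best unconstrained $k$-median solution.

Cohen-Addad et al. [6] gave the first parallel algorithm with a provable guarantee. After reducing the dimension and embedding the points into a random tree, their proof has three main steps:

1. An induction on the tree shows that a sequential greedy algorithm is optimal for every $k$.
2. The gain of a greedy step is expressed through precomputable benefits.
3. Pruning the benefits twice and sorting them is shown to reproduce the greedy order.

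Later work keeps exact optimization on the tree. Goranci et al. [15] improve the embedding and use the parallel tree algorithm of [6] as a black box. The closest simplification we know is due to Draganov et al. [10]. They extend the sequential tree algorithm to all ultrametrics, by reducing $k$-median to $k$-center in a second, relaxed ultrametric and then reducing $k$-center to sorting.

**Our Results.** We give a short proof of the main theorem of [6], with all of its approximation, memory, round and work bounds (Theorem 4.1). Like Algorithm 2 of [6], we choose a representative in each cell and sort by a weighted count. That algorithm chooses the best representative. Ours is simply the *first point in a random order*, which we call the leader.

In each of its cells, a point gives the leader as many votes as the side length of the cell. The $k$ points with most votes become centers, and votes for other points are *wasted*. Two observations replace the three steps above.

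- The cost of a point is bounded, up to the distortion of the grid, by the votes it wastes (Lemma 3.2).
- Opening the first point of each optimal cluster would waste few votes (Lemma 3.3). A cell $Q$ has $|Q|$ voters, but a given point leads it with probability $1/|Q|$, and these factors cancel.

The $k$ points with most votes waste no more than any other $k$ points, so the guarantee follows.

**Properties and limitations.** *Simplicity.* The proof has no induction, no exchange argument and no auxiliary algorithm. It never considers an optimal solution on the tree. The partitions are nested because they arise by deleting the edges of a spanning tree one at a time.

*High dimension.* We do not need the Johnson–Lindenstrauss lemma. We use only that a standard Gaussian has variance one and density below $1/2$. Unlucky projections are included in the expectation.

*Limitations.* We do not reprove the auxiliary statement of [6] that the tree instance can be solved exactly. On the tree, our algorithm loses a factor of at most $2$ in expectation (Remark 3.5). We make no empirical claims.

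Appendix A discusses further related work and the origins of our ingredients.

## 2 Preliminaries

Let $P\subseteq\mathbb R^d$ consist of $n\ge2$ points. We write $\|\cdot\|$ for the Euclidean norm, and logarithms are to base $2$. We are given a bound $\Delta\ge2$ on the ratio of the largest to the smallest distance in $P$. Appendix B covers the case where $\Delta$ is unknown, and the second convention of [6], in which $P\subseteq\{0,\dots,\Delta\}^d$.

A *hierarchical clustering* is an ordering $c_1,\dots,c_n$ of $P$ together with partitions $\mathcal P_1,\dots,\mathcal P_n$. Each part of $\mathcal P_k$ contains exactly one of $c_1,\dots,c_k$, its center, and $\mathcal P_{k+1}$ arises from $\mathcal P_k$ by splitting one part. Let $\mathrm{COST}(k)$ be the sum of the distances from the points to their centers in $\mathcal P_k$, and let
$$\mathrm{OPT}(k)=\min_{C\subseteq\mathbb R^d,\ |C|=k}\ \sum_{p\in P}\min_{c\in C}\|p-c\|.$$
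Both vanish for $k=n$, so we take their ratio only for $k<n$.

**MPC model.** Machines have $s$ words of memory and work in synchronous rounds. In a round, each machine computes locally and then sends and receives at most $s$ words. A word holds a real number or $\Theta(\log(n+\Delta+d))$ bits. Arithmetic, rounding, and drawing a uniform or Gaussian number take unit time; the algorithm of [6] also uses real random shifts and projections. The input is an $n\times d$ array spread over the machines. Counts of rounds and machines are rounded up.

A rearrangement of an array that does not depend on its contents takes one round. We also use two standard primitives.

**Fact 2.1**

(a) *(Sorting [13].) With $h\ge2$ keys per machine, $N$ keys can be sorted on $O(N/h)$ machines in $O(\log_hN)$ rounds, using $O(N\log N)$ operations on keys in total.*

(b) *(Segmented prefix sums, see [14].) Let an array of $N$ entries of $O(1)$ words be cut into consecutive segments. Every entry can learn the sum or minimum of its segment in $O(\log_sN)$ rounds, with $O(N/s)$ machines and $O(N)$ total time. In particular, a value can be copied throughout its segment.*

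## 3 A Sequential Algorithm Based on Voting

We first build nested cells and then hold the vote. Section 4 runs the same algorithm in parallel.

### 3.1 Quadtree Cells

Let $R$ be the largest distance from one fixed input point to another, so the diameter of $P$ lies in $[R,2R]$. After scaling by $\Delta/R$, all distances between distinct points lie in $[1,2\Delta]$. Put
$$L=\lceil\log(2\Delta)\rceil,\qquad m=\min\{d,\ \lceil2\log n\rceil+3\}.$$
If $m=d$, let $A$ be the identity matrix. Otherwise let $A$ be an $m\times d$ matrix of independent standard Gaussians. Independently, draw $r$ uniformly from $[0,2^L)^m$.

The *cells* of $x\in P$ are $Q_0(x)=\{x\}$, $Q_L(x)=P$, and
$$Q_i(x)=\Big\{y\in P:\ \big\lfloor (Ay+r)/2^i\big\rfloor=\big\lfloor (Ax+r)/2^i\big\rfloor\Big\}\qquad(0<i<L),$$
with floors taken coordinatewise. The cells of each level $i$ partition $P$, and $Q_{i-1}(x)\subseteq Q_i(x)$. Define the tree distance and the contraction of $A$ by
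$$\mathrm{DIST}_T(x,y)=\sum_{i:\ y\notin Q_i(x)}2^i,\qquad D=\max\Big\{1,\ \max_{x\ne y\in P}\frac{\|x-y\|}{\|A(x-y)\|_\infty}\Big\}.$$
The next lemma is the usual estimate for shifted grids, with the projection included.

**Lemma 3.1** *Every cell of level $i$ has diameter at most $2^iD$. For all $x,y\in P$,*
$$\mathbf E\big[D\cdot\mathrm{DIST}_T(x,y)\big]\le3mL\,\|x-y\|.$$

*Proof.* The diameter bound is clear at levels $0$ and $L$. At the other levels, points $x,y$ of one cell satisfy $\|A(x-y)\|_\infty<2^i$.

Let $v=x-y\ne0$, so $\|v\|\ge1$. Given $A$, the grid of level $0<i<L$ separates $x$ from $y$ in coordinate $j$ with probability at most $|(Av)_j|/2^i$. Hence
$$\mathbf E[\mathrm{DIST}_T(x,y)\mid A]\le X:=1+(L-1)\|Av\|_1,$$
and it suffices to bound $\mathbf E[DX]$. If $A$ is the identity, then $D\le\sqrt d$ and $X\le\sqrt d\,L\|v\|$, and we are done.

Otherwise the $m$ coordinates of $Av$ are independent centered Gaussians of variance $\|v\|^2$. The triangle inequality for the norm $\mathbf E[(\cdot)^2]^{1/2}$ gives $\mathbf E[X^2]^{1/2}\le mL\|v\|$. Each coordinate has absolute value below $\|v\|/t$ with probability at most $1/t$. A union bound over pairs therefore gives $\Pr[D>t]\le n^2t^{-m}\le t^{-3}$ for $t\ge2$, so
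$$\mathbf E[D^2]\le4+\int_2^\infty2t\cdot t^{-3}\,dt=5.$$
By Cauchy–Schwarz, $\mathbf E[DX]\le\sqrt5\,mL\|v\|$. $\square$

### 3.2 Voting for Random Leaders

---

**Algorithm 1** Hierarchical $k$-median by voting

**Input:** The set $P$ and its cells.

1. Order $P$ uniformly at random, independently of the cells. The *leader* $\mathrm{lead}(Q)$ of a nonempty set $Q\subseteq P$ is its first point.
2. For $i=0,\dots,L$, each point $p$ gives $2^i$ votes to $\mathrm{lead}(Q_i(p))$. Thus $x$ receives
$$\mathrm{VOTES}(x)=\sum_{i=0}^L2^i\,|Q_i(x)|\cdot\mathbf 1[x\text{ leads }Q_i(x)].\tag{1}$$
3. Join each $x\ne\mathrm{lead}(P)$ to its *parent*, the leader of the lowest cell of $x$ that $x$ does not lead.
4. Sort $P$ as $c_1,\dots,c_n$ by decreasing votes, breaking ties arbitrarily.

**Output:** The ordering and the parent edges. The parts of $\mathcal P_k$ are the components left after deleting the edges from $c_2,\dots,c_k$ to their parents.

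---

Since we sort by votes, the number of votes wasted with $k$ centers is
$$W_k:=\sum_{j>k}\mathrm{VOTES}(c_j)=\min_{S\subseteq P,\ |S|\le k}\ \sum_{x\in P\setminus S}\mathrm{VOTES}(x).\tag{2}$$
We first show that wasted votes pay for the clustering.

**Lemma 3.2** *Algorithm 1 outputs a hierarchical clustering, and $\mathrm{COST}(k)\le2D\,W_k$ for every $k$.*

*Proof.* A parent precedes its child in the random order, so the edges form a tree rooted at $\mathrm{lead}(P)$. The root receives $2^Ln$ votes at level $L$, more than are cast at all other levels together. It is therefore $c_1$. Each deleted edge splits one component in two, and the components of $\mathcal P_k$ have roots $c_1,\dots,c_k$. This proves the first claim.

The leaders of $Q_0(p),\dots,Q_L(p)$, with repetitions removed, form the path from $p$ to the root. Indeed, if $x$ leads $Q_{i-1}(p)$ but not $Q_i(p)$, then $Q_i(p)$ is the lowest cell of $x$ that $x$ does not lead. So $p$ is served by $\mathrm{lead}(Q_i(p))$ for the least $i$ such that this leader is among $c_1,\dots,c_k$. If $i=0$, then $p$ pays nothing. Otherwise $p$ pays at most $2^iD$ by Lemma 3.1, and it wasted $2^{i-1}$ votes at level $i-1$. Sum over $p$. $\square$

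The next lemma is the heart of the proof. It bounds the votes wasted on the members of a cluster when only its leader is opened.

**Lemma 3.3** *Fix the cells and a nonempty set $O\subseteq P$. Over the random order,*
$$\mathbf E\Big[\sum_{x\in O\setminus\{\mathrm{lead}(O)\}}\mathrm{VOTES}(x)\Big]\le\frac1{|O|}\sum_{x,y\in O}\mathrm{DIST}_T(x,y).$$

*Proof.* By (1), the left side equals
$$\sum_{x,y\in O,\ x\ne y}\ \sum_{i=0}^L2^i\,|Q_i(x)|\cdot\Pr\big[x\text{ leads }Q_i(x)\text{ and }y\text{ leads }O\big].$$
Consider one term and write $Q=Q_i(x)$. In its event, $y$ precedes $x$ and hence all of $Q$. So the term vanishes if $y\in Q$.

If $y\notin Q$, the event requires $y$ to lead $O\cup Q$, which has probability at most $1/|O|$. Given this, the order on $Q$ is still uniform, so $x$ leads $Q$ with probability $1/|Q|$. The term is thus at most $2^i/|O|$. Summing over the levels with $y\notin Q_i(x)$ gives $\mathrm{DIST}_T(x,y)/|O|$. $\square$

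We now apply the lemma to the optimal Euclidean clusters. For the simultaneous bound we group the values of $k$ by optimal cost, as in [6].

**Theorem 3.4** *For every $k$, Algorithm 1 satisfies $\mathbf E[\mathrm{COST}(k)]\le12mL\cdot\mathrm{OPT}(k)$. Moreover,*
$$\mathbf E\Big[\max_{k<n}\frac{\mathrm{COST}(k)}{\mathrm{OPT}(k)}\Big]\le24mL\log(4n\Delta).$$

*Proof.* Fix an optimal solution with $k$ centers. Let $O$ range over its nonempty clusters, and let $z_O\in\mathbb R^d$ be the center of $O$. In (2), take $S$ to be the set of leaders of these clusters. Lemma 3.3, Lemma 3.1 and the inequality $\|x-y\|\le\|x-z_O\|+\|y-z_O\|$ give, in turn,
$$\mathbf E[DW_k]\le\sum_O\frac1{|O|}\sum_{x,y\in O}\mathbf E[D\cdot\mathrm{DIST}_T(x,y)]\le\sum_O\frac{3mL}{|O|}\sum_{x,y\in O}\|x-y\|\le6mL\cdot\mathrm{OPT}(k).\tag{3}$$
The first claim follows from Lemma 3.2.

For $k<n$ some optimal cluster has two points, so $1\le\mathrm{OPT}(k)\le2n\Delta$. Group these $k$ by $\lfloor\log\mathrm{OPT}(k)\rfloor$. There are at most $\log(4n\Delta)$ groups. If $k'$ is the smallest member of the group of $k$, then $W_k\le W_{k'}$ and $\mathrm{OPT}(k)\ge\mathrm{OPT}(k')/2$. Hence
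$$\frac{\mathrm{COST}(k)}{\mathrm{OPT}(k)}\le\frac{4DW_{k'}}{\mathrm{OPT}(k')}.$$
The maximum over $k$ is at most the sum of the right side over the groups. By (3), each summand has expectation at most $24mL$. $\square$

**Remark 3.5** The following two observations are not needed for the bounds.

*Cost on the tree.* In the proof of Lemma 3.2, $p$ wastes $2^i-1$ votes below level $i$, and its tree distance to its center is at most $2^i-1$. So the cost under $\mathrm{DIST}_T$ is at most $W_k$. By Lemma 3.3 and the triangle inequality, its expectation is at most twice the optimum under $\mathrm{DIST}_T$.

*Output format.* The implicit description of the partitions used in [6] is also available. The subtree $C_j$ of $c_j$ is the largest cell that $c_j$ leads. If $Q_i(x)$ is the lowest cell of $x$ that $x$ does not lead, then $x$ has fewer than $2^i|Q_i(x)|$ votes and its parent has at least that many. So parents precede their children in the output, and the cluster of $c_j$ in $\mathcal P_k$ is $C_j\setminus\bigcup_{j<t\le k}C_t$.

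## 4 Hierarchical $k$-Median in the MPC Model

Algorithm 1 needs only the size and the leader of each cell, so it parallelizes directly.

**Theorem 4.1** *Let $s\in\Omega(\log^2(n+\Delta+d))$. There is an MPC algorithm with memory $s$ per machine that computes a hierarchical clustering with*
$$\mathbf E[\mathrm{COST}(k)]=O(\min\{d,\log n\}\log\Delta)\cdot\mathrm{OPT}(k)\quad\text{for every }k,$$
$$\mathbf E\Big[\max_{k<n}\frac{\mathrm{COST}(k)}{\mathrm{OPT}(k)}\Big]=O\big(\min\{d,\log n\}\log\Delta\,\log(n\Delta)\big).$$
*It uses $O(\log_s(nd))$ rounds, $O(n(d+\log\Delta)/s)$ machines and $O(nd\log(n+\Delta))$ total time.*

These bounds imply those in the abstract and Corollary 4.2 of [6], which allow $O(\log_s(nd\log(n+\Delta)))$ rounds, $O(nd\log(n+\Delta)/s)$ machines, and $\log(nd\Delta)$ in place of $\log(n\Delta)$.

*Proof.* Theorem 3.4 gives the approximation factors, so it remains to implement Algorithm 1. Note that $m\le d$ and $m,L=O(\sqrt s)$.

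*Scaling and projection.* Copy the first input point to all $n$ rows, sum the squared differences in each row, and distribute the maximum. This finds $R$ by Fact 2.1(b) on $O(nd)$ words.

If $m<d$, cut the input and $A$ into $m\times m$ blocks, padding with zeros. Each block fits on a machine. Give each input block a copy of the matching block of $A$, multiply locally, and add the partial products. The copies and partial products occupy $O(nd)$ words, so Fact 2.1(b) handles the copying and the addition. The time is $O(ndm)=O(nd\log n)$.

*Cells.* Copy $r$ to every point $x$ and compute $z=\lfloor Ax+r\rfloor$. The key of $x$ consists of the vector $\lfloor z/2^{L-1}\rfloor$ followed by the bit vectors $\lfloor z/2^i\rfloor\bmod2$ for $i=L-2,\dots,1$. It is built in time $O(mL)$ and packs into $O(m)$ words.

For $0<i<L$, two points share a cell of level $i$ exactly when their keys agree up to and including the part for level $i$. Sorting the keys lexicographically therefore makes every cell an interval. Fact 2.1(a) does this in time $O(nm\log n)$, with $h=\Theta(s/(m+L))=\Omega(\sqrt s)$ points per machine. Comparing adjacent keys then finds the cell boundaries at all levels in time $O(nmL)$.

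*Votes.* Each point draws a uniform rank in $[0,1]$, which defines the random order. Make $L+1$ copies of the sorted list, keeping only ranks and identifiers, and cut copy $i$ into the cells of level $i$. By Fact 2.1(b), each point learns the size and leader of each of its cells. It computes its votes and its parent locally. A final sort of $n$ numbers gives $c_1,\dots,c_n$.

We used a constant number of primitives, each on $O(n(d+L))$ words. This gives the machine bound, and also the round bound because $L\le s$. The total time is $O(nd\log n+nmL)=O(nd\log(n+\Delta))$. $\square$

## 5 Conclusions

The parallel guarantee for hierarchical $k$-median does not depend on solving the tree instance exactly. Random leaders suffice, and their analysis is one cancellation. Lemmas 3.2 and 3.3 use only that the cells are nested and have bounded diameter, so they also apply to other embeddings into hierarchically separated trees. It would be interesting to know whether a similar vote works for $k$-means, where a shifted grid distorts squared distances too much in expectation.

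## A Additional Related Work

**Other algorithms.** Sequential constant-factor algorithms are known for the incremental problem [19, 11] and the hierarchical problem [18]. Li et al. [17] randomize the greedy algorithm of [6] to make it stable, and their analysis relies on its optimality. In the MPC model, $\widetilde O(n^{1+\varepsilon})$ total memory allows better factors than those above: $O_\varepsilon(\log n)$ through tree embeddings [15], and a constant for a single given $k$ [8]. These do not give the near-linear work of Theorem 4.1.

**Exact optimization on the tree.** The tree cost of a set of centers is the total weight $2^i|Q|$ of the cells $Q$ that contain no center, where $i$ is the level of $Q$. Minimizing it means covering the most weight with $k$ root-to-leaf paths. This is the phylogenetic diversity problem, for which greedy is optimal [21, 22]. That view shortens the proof in [6]. It still needs the best path below every node, and an exchange argument showing that these paths can be selected by sorting. Our proof needs neither.

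**Origins of the ingredients.**

- The plan of one representative per cell followed by a sort is from [6]. The weights $2^i|Q|$ are implicit in the benefits used there.
- The shifted-grid estimate is standard in tree embeddings [3, 16]. Rounding Gaussian projections to a shifted grid is the hashing scheme of [9]. The keys in Section 4 give the usual Z-order.
- Representing a set by its first element in a random order appears in [4, 5, 12]. Random orders or labels are used for facility location in [1, 7, 20].
- That a uniformly random member of a cluster is a good center is familiar from the analysis of $k$-means++ [2].

Our contribution is to rank random leaders by their votes and to bound the wasted votes through Lemma 3.3. We are not aware of an earlier use of this argument.

## B Other Conventions for $\Delta$

**Inputs on a grid.** Theorem 4.1 of [6] takes $P\subseteq\{0,\dots,\Delta\}^d$ and $s\in\Omega(d\log\Delta+\log^2(\Delta+n))$. It asserts the factors $O(d\log\Delta)$ and $O(d\log\Delta\log(nd\Delta))$. The aspect ratio is now at most $\Delta'=\sqrt d\,\Delta$, and we check that the extra $\sqrt d$ costs nothing.

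- If $d>\log^{3/2}n$, run our algorithm with $\Delta'$. Then $mL=O(d^{2/3}\log(d\Delta))=O(d\log\Delta)$.
- If $d\le\log^{3/2}n$, skip the scaling and take $A$ to be the identity, $m=d$, $L=\lceil\log(2\Delta)\rceil$ and $D=\sqrt d$. Distances lie in $[1,2^LD]$, so Lemma 3.1 holds with the same proof. Since $m+L=O(s^{3/4})$, we can sort with $h=\Omega(s^{1/4})$.

In both cases $mL=O(d\log\Delta)$, and the proof of Theorem 3.4 has $O(\log(nd\Delta))$ groups. This gives both factors. The time is $O(nd\log n+nmL)=O(nd\log(n+\Delta))$. Since $s=\Omega(d)$, there are $O(\log_sn)$ rounds. We use the $O(n\log\Delta/s)$ machines stated in [6], plus the $O(nd/s)$ that any algorithm needs to hold the input.

If Corollary 4.2 of [6] is read with the grid convention, its stated factor $O(\min\{d,\log n\}\log\Delta\log(nd\Delta))$ follows by running our algorithm with $\Delta'$. Its resource bounds hold because $m\log d=O(d\log n)$.

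**Unknown aspect ratio.** Suppose we run the algorithm with an overestimate $\Delta'$ of the true ratio $\Delta$. After scaling, the smallest distance is $\delta\ge\Delta'/\Delta$. The levels with $2^i\le\delta$ contribute at most $2\|x-y\|$ to $\mathrm{DIST}_T(x,y)$, and only $O(\log\Delta)$ other levels exist. So Lemma 3.1 holds with $O(\log\Delta)$ in place of $L$. Also $\mathrm{OPT}(k)\in[\delta,2n\Delta']$ for $k<n$, which gives $O(\log(n\Delta))$ groups. Both approximation factors therefore hold with the true $\Delta$.

When the coordinates are integers of $O(\log(n+\Delta+d))$ bits, the word length supplies such a $\Delta'$ with $L=O(\log(n+\Delta+d))$. The resource bounds of Corollary 4.2 of [6] then hold without knowledge of $\Delta$.
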